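\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\mathrm{tr}}

\title{Learning DNFs under every distribution dominated by a mixture\\ via calibrated quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that learns DNF formulae from quantum examples under any distribution whose density is at most a polynomial times that of a mixture of polynomially many product distributions or Markov chains. Neither the distribution nor the mixture is known to the learner, and the biases are unrestricted. Under an arbitrary distribution, the error grows only by the mass on which the density bound fails. The algorithm also learns unions and intersections of polynomially many halfspaces. Once a superpolynomial density ratio is allowed, the problem becomes at least as hard as learning from classical examples. The same method fits an arbitrary distribution, in polynomial time, within $\epsilon$ of the best such mixture in squared Hellinger distance.
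\end{abstract}

\section{Introduction}

Formulae in disjunctive normal form (DNF) have been a test case for \emph{probably approximately correct} (PAC) learning since Valiant defined the model~\cite{Val84}. They can be learned under arbitrary distributions in time $2^{\tilde O(n^{1/3})}$~\cite{KS04}. Under cryptographic assumptions, polynomial time is impossible from classical examples even when the bits are independent~\cite{DV21}, and membership queries do not help when the distribution is arbitrary~\cite{AK95}.

Quantum examples, in which the labelled points arrive in superposition, do help under some distributions. Bshouty and Jackson used them to learn DNFs in polynomial time under the uniform distribution~\cite{BJ98}. Kanade, Rocchetto, and Severini did the same for product distributions whose biases are bounded away from the extremes by a constant~\cite{KRS18}. Their learner estimates the distribution, builds a quantum Fourier transform adapted to it, and samples the spectrum of the target.

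Each of these steps restricts the distribution. It must be learnable from classical samples, its Fourier basis must be implementable, and the terms of the formula must have concentrated spectra. The last requirement already fails for strongly biased bits: a conjunction of $n/2$ literals, each false with probability $(\log n)/n$, has its Fourier weight spread over $n^{\Omega(\log n)}$ coefficients. We ask how far from a product the distribution can be before the advantage of quantum examples disappears, and whether the learner needs to identify the distribution at all.

\subsection{Overview of our results}

We compare the distribution $D$ of the examples with a class $\cM(r,k)$ of reference models. These are the hidden Markov models with $r$ states in which every string has at most $k$ hidden paths. For polynomial $r$ and $k$, the class contains all product distributions and all mixtures of polynomially many product distributions, Markov chains, or probabilistic deterministic automata.

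Our main result, Theorem~\ref{thm:dnf}, makes no assumption on $D$. Given quantum examples of an $s$-term DNF $f$, the learner runs in time $\mathrm{poly}(n,s,r,k,K,1/\epsilon)$ and outputs a classical circuit $h$ such that
\begin{equation}\label{eq:main}
\Pr_{x\sim D}[h(x)\neq f(x)]\;\le\;\epsilon+\min_{M\in\cM(r,k)}\ \Pr_{x\sim D}[D(x)>K\,M(x)].
\end{equation}
The learner is not told the best $M$ and does not find it. The last term vanishes, for example, if $D$ is obtained from an unknown mixture by conditioning on an arbitrary event of probability at least $1/K$. Such a $D$ need not have a short description and in general cannot be learned. The terms of the DNF may be replaced by halfspaces with arbitrary real weights or by finite automata.

The dependence on $K$ is optimal up to a polynomial, in the following sense. A learner that handles every distribution within a factor $K$ of a product, and uses $o(\sqrt K)$ quantum examples, can be run on classical examples instead (Theorem~\ref{thm:lower}). Unless quantum computers can learn DNFs under product distributions from classical examples, polynomial time is therefore achievable for polynomial $K$ and for no superpolynomial $K$.

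The method also applies without labels. From quantum samples of an arbitrary $D$ we compute, in time $\mathrm{poly}(n,r,k,1/\epsilon)$, a classically samplable distribution $Q$ whose squared Hellinger distance satisfies
\begin{equation}\label{eq:hell}
H^2(D,Q)\;\le\;\epsilon+\min_{M\in\cM(r,k)}H^2(D,M)
\end{equation}
(Theorem~\ref{thm:density}). The constant in front of the minimum is $1$, so the guarantee is meaningful even when the best model has only inverse polynomial overlap with $D$. No separation or rank condition is imposed on the components.

The proofs replace Fourier sampling with tomography of matrix product states. This cannot be used to reconstruct the vector $\psi=\sqrt D$, which may be far from every such state. We compute instead a non-negative vector $\phi$ that is \emph{calibrated}: on each level set of $\phi$, the difference $\psi-\phi$ is nearly orthogonal to all weakly entangled vectors. We then show that the amplitudes of a reference model remain weakly entangled when they are cut off at any threshold. On a level set, $\phi$ is itself such a threshold. Consequently $\psi$ and $\phi$ agree on tests that compare the unknown model with $\phi$ point by point. Both~\eqref{eq:main} and~\eqref{eq:hell} follow by choosing these tests suitably.

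Our learners are improper, and we have not optimised the polynomials. The order of the variables is taken as given, which is no restriction for mixtures of products. We also handle hidden Markov models with unboundedly many paths per string, but only when the model is given (Corollary~\ref{cor:given}). We do not settle the case of an unknown model of that kind.

\subsection{Related work}

With membership queries, DNFs are learnable under constant-bounded product distributions~\cite{Jac97,Fel12}. Heidari and Khardon extended this to tree-structured Bayesian networks with bounded conditional probabilities and bounded dependence~\cite{HK25}. Caro studied quantum examples of linear functions under biased product distributions~\cite{Car20}. Like~\cite{KRS18}, these works use a Fourier basis fitted to the distribution.

From classical samples, Feldman, O'Donnell, and Servedio learn mixtures of $k$ product distributions on the cube in time $(n/\epsilon)^{O(k^3)}$, and observe that the problem contains the learning of decision trees~\cite{FOS08}. Chen and Moitra reduced the exponent to $O(k^2)$~\cite{CM19}. Learning an evaluator for the class $\cM(2,1)$ is already as hard as learning parities with noise~\cite{KMR94}. Liu and Moitra learn general hidden Markov models when the learner may request continuations of chosen prefixes and the distribution has low rank~\cite{LM25}.

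We borrow several ideas. The subroutine of Section~\ref{sec:sweep} is the sequential tomography of Cramer et al.~\cite{CPF10}, a quantum counterpart of the tensor-train decomposition~\cite{Ose11}. Bakshi et al.\ showed that it works on arbitrary input states~\cite{BBK25}. Repeated agnostic tomography of a residual has been used to learn circuits under the uniform distribution~\cite{ADGO26} and to learn linear combinations of simple states~\cite{AD26}. Our iteration is the update-and-clip procedure of~\cite{TTV09,Fel12}, run on level sets as in multicalibration~\cite{HKRR18}. That one calibrated predictor can serve many objectives is the theme of~\cite{GKR22}. The one-sided use of terms comes from reliable learning~\cite{KKM12}, and our lower bound follows the analysis of random subset states~\cite{GB23,JMW23}. What we add is the calibration of amplitudes on a multiplicative scale, together with the thresholded tests that connect it to an unknown reference model.

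\subsection*{Organisation}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:sweep} reviews sequential tomography. Section~\ref{sec:threshold} bounds the entanglement created by thresholds, and Section~\ref{sec:calib} computes calibrated vectors. We apply them to DNFs in Section~\ref{sec:dnf} and to distributions in Section~\ref{sec:density}. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:error} deals with finite precision.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The domain is $X=[q]^n$ with $q\ge2$; the Boolean cube is the case $q=2$. We identify real functions on $X$ with vectors. Products, square roots, and inequalities of vectors are taken pointwise. We write $\ip uv=\sum_xu(x)v(x)$ and $\norm u=\ip uu^{1/2}$, and $\one_C$ is the indicator of a set $C$.

For $1\le i\le n$, let $u^{[i]}$ be the matrix with entry $u(x)$ in row $(x_1,\dots,x_i)$ and column $(x_{i+1},\dots,x_n)$. The \emph{unfolding norm} of $u$ is
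\[
\norm u_*=\max_{1\le i\le n}\norm{u^{[i]}}_{\tr},
\]
where $\norm\cdot_{\tr}$ is the sum of the singular values. It satisfies $\norm u\le\norm u_*$ and is our measure of entanglement. The \emph{affinity} of two distributions is $F(D,M)=\ip{\sqrt D}{\sqrt M}$, and $H^2(D,M)=1-F(D,M)$. Logarithms are in base $2$.

\subsection{Hidden Markov models of bounded ambiguity}

A \emph{hidden Markov model} with $r$ states consists of an initial state $z_0\in[r]$ and conditional distributions $p_i(x_i,z_i\mid z_{i-1})$ on $[q]\times[r]$, for $1\le i\le n$. It defines
\[
P(x,z)=\prod_{i=1}^np_i(x_i,z_i\mid z_{i-1}),\qquad M(x)=\sum_zP(x,z).
\]
A \emph{path} of $x$ is a sequence $z\in[r]^n$ with $P(x,z)>0$, and sums over $z$ always range over paths. We write $M\in\cM(r,k)$ if $M$ has such a representation in which every $x$ has at most $k$ paths. The letter $P$ then refers to this representation.

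Product distributions form the class $\cM(1,1)$. A mixture of $k$ of them lies in $\cM(k,k)$, since the state can record the component. If the state also records the last symbol, we see that a mixture of $k$ Markov chains lies in $\cM(kq,k)$. More generally, mixing $k$ members of $\cM(r,1)$, such as probabilistic deterministic automata with $r$ states, gives a member of $\cM(kr,k)$.

\subsection{Quantum computation and matrix product states}

We write $\ket u=\sum_xu(x)\ket x$, without normalising. A \emph{source} for a vector $\xi$ with $\norm\xi\le1$ is a procedure that returns a state $\ket\xi\ket1+\ket{\xi'}\ket0$ for some $\xi'$. We never need to invert an unknown source.

A \emph{matrix product state} (MPS) is a vector $e(x)=A_1(x_1)\cdots A_n(x_n)$, where $A_i(x_i)$ is a $d_{i-1}\times d_i$ matrix and $d_0=d_n=1$. Its \emph{bond dimension} is $\max_id_i$. The sum of $e(x)^2$ over all strings with a given prefix can be computed by matrix multiplication.

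We call a vector $u$ \emph{explicit} if we hold a classical circuit that computes $u(x)$, and a list of unit MPSs $e_1,\dots,e_t$ such that $u^2\le E:=\sum_je_j^2$. The distribution $E/t$ has computable prefix marginals, so the method of Grover and Rudolph~\cite{GR02} prepares $\ket{\sqrt{E/t}}$. We can then rotate an extra qubit so that $\ket1$ has amplitude $u(x)/\sqrt{E(x)}$. The resulting circuit $U_u$ is a source for $u/\sqrt t$.

\begin{lemma}\label{lem:measure}
Let $\xi\ge0$ be explicit or be given by a source. Let $C\subseteq X$ be given by a circuit, and let $u$ be an explicit vector on $[q]^i$. Then $\norm{u^{\top}(\one_C\xi)^{[i]}}^2$ can be estimated within $\zeta$, with probability $1-\delta$, in time polynomial in $1/\zeta$, $\log(1/\delta)$, and the lengths of the descriptions. If $i=n$, the same holds for $\ip u{\one_C\xi}$.
\end{lemma}
\begin{proof}
By rescaling we may assume that $\xi$ has a source. Take one state, measure its last qubit, and measure whether $x\in C$. If both outcomes are positive, the unnormalised state is $\ket{\one_C\xi}\ket1$. Apply $U_u^\dagger$ to the first $i$ registers and the last qubit, and test whether they are in the initial state of $U_u$. All three tests succeed with probability $\norm{u^{\top}(\one_C\xi)^{[i]}}^2/t$, which we estimate by repetition.

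For $i=n$, apply this to the positive and negative parts $u_+$ and $u_-$ of $u$, which are explicit. The numbers $\ip{u_\pm}{\one_C\xi}$ are non-negative, so they are determined by their squares.
\end{proof}

\subsection{PAC learning and quantum PAC learning}

Let $D$ be a distribution on $X$ and let $f:X\to\{0,1\}$. A \emph{classical example} is a pair $(x,f(x))$ with $x\sim D$. A \emph{quantum example} is the state $\sum_x\sqrt{D(x)}\ket{x,f(x)}$. A learner must output, with probability at least $1-\delta$, a hypothesis $h$ whose error $\Pr_{x\sim D}[h(x)\ne f(x)]$ is small. Quantum examples are a source for each of the vectors
\[
\psi_1=f\sqrt D,\qquad \psi_0=(1-f)\sqrt D,
\]
the second after flipping the label. A \emph{quantum sample} of $D$ is the unlabelled state $\ket{\sqrt D}$.

\section{Overview of sequential tomography}\label{sec:sweep}

The algorithm of~\cite{CPF10,BBK25} moves through the registers from left to right. At each step it keeps only the directions on which the reduced state has noticeable weight. We need to test a difference of two vectors against everything of small unfolding norm. To do so we run the algorithm on both vectors at once, and we include the proof of this version.

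\begin{lemma}\label{lem:sweep}
Let $\psi\ge0$ be given by a source, let $\phi\ge0$ be explicit with $\norm\phi\le2$, and let $C\subseteq X$ be given by a circuit. Put $d=\one_C(\psi-\phi)$ and let $\gamma\in(0,1)$. In time polynomial in $n$, $q$, $1/\gamma$, $\log(1/\delta)$, and the descriptions, a quantum algorithm does one of the following with probability at least $1-\delta$:
\begin{enumerate}
\item it returns a unit MPS $e$ of bond dimension $O(n^2/\gamma^2)$ with $\ip ed\ge\gamma/6$;
\item it correctly reports that $|\ip vd|\le\gamma\norm v_*$ for every vector $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi_1=\one_C\psi$, $\xi_2=\one_C\phi$, and $\theta=\gamma/(4n)$. The matrix
\[
\rho_i=\xi_1^{[i]}(\xi_1^{[i]})^{\top}+\xi_2^{[i]}(\xi_2^{[i]})^{\top}
\]
is positive semidefinite and has trace at most $5$. Starting from $V_0=\R$, we construct orthogonal decompositions $V_{i-1}\otimes\R^q=V_i\oplus W_i$ such that, for unit vectors $u$,
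\begin{equation}\label{eq:split}
u^{\top}\rho_iu\ge\theta^2/4\quad(u\in V_i),\qquad\qquad u^{\top}\rho_iu\le\theta^2\quad(u\in W_i).
\end{equation}
The first condition gives $\dim V_i\le20/\theta^2$. It also gives $\dim V_n\le2$, because $\rho_n$ has rank at most $2$. We express an orthonormal basis of each $V_i$ in the product basis of $V_{i-1}\otimes\R^q$. All basis vectors are then MPSs of bond dimension at most $20/\theta^2$.

For basis vectors $e,e'$ of $V_{i-1}\otimes\R^q$, the entry $e^{\top}\rho_ie'$ is the difference of the values of $u^{\top}\rho_iu$ at the explicit vectors $u=(e\pm e')/2$. By Lemma~\ref{lem:measure} we can therefore estimate the restriction of $\rho_i$ to $V_{i-1}\otimes\R^q$ within $\theta^2/4$ in operator norm. Splitting the spectrum of the estimate at $\theta^2/2$ gives~\eqref{eq:split}.

Let $\Pi_i$ be the orthogonal projection onto $V_i\otimes\R^{q^{n-i}}$, so that $\Pi_0=I$. For $a\in\{1,2\}$, the matrix $((\Pi_{i-1}-\Pi_i)\xi_a)^{[i]}$ is obtained by projecting the columns of $\xi_a^{[i]}$ onto $W_i$. Its operator norm is at most $\theta$, by~\eqref{eq:split}. The trace and operator norms are dual, so for every $v$,
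\begin{equation}\label{eq:telescope}
|\ip v{d-\Pi_nd}|\le\sum_{a=1}^2\sum_{i=1}^n|\ip v{(\Pi_{i-1}-\Pi_i)\xi_a}|\le2n\theta\norm v_*=\frac\gamma2\norm v_*.
\end{equation}

Finally, estimate $\ip ed$ within $\gamma/12$ for each basis vector $e$ of $V_n$. If an estimate has modulus at least $\gamma/4$, return $e$ or $-e$ accordingly. Otherwise $\norm{\Pi_nd}\le\sqrt2\gamma/3<\gamma/2$, and~\eqref{eq:telescope} gives the second conclusion.
\end{proof}

\section{The unfolding norm of thresholds}\label{sec:threshold}

We now identify the vectors against which Lemma~\ref{lem:sweep} will be used. The starting point is the classical fact that triangular truncation increases the trace norm by at most a logarithmic factor~\cite{KP70}. For matrices of exponential size, this factor is polynomial.

\begin{lemma}\label{lem:triangle}
Let $Z$ be a real matrix with $N$ rows. Attach a real number to each row and each column. Let $Z'$ keep the entries whose row number is at least their column number, and be zero elsewhere. Then $\norm{Z'}_{\tr}\le(1+\log N)\norm Z_{\tr}$.
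\end{lemma}
\begin{proof}
Index the rows by $0,\dots,N-1$ in decreasing order of their numbers. Column $c$ then keeps the rows $j<m_c$, for some $m_c\in\{0,\dots,N\}$. Write $j$ and $m_c$ with $1+\lfloor\log N\rfloor$ bits. Group the kept entries by the most significant position at which $j$ and $m_c$ differ.

Each group is a union of rectangular blocks, one for each value of the common leading bits. These blocks have disjoint sets of rows and disjoint sets of columns. Give each block an independent random sign. Let $S$ and $S'$ be the diagonal matrices that carry these signs on the rows and columns of the blocks, and zero elsewhere. The restriction of $Z$ to the group is the expectation of $SZS'$, so its trace norm is at most $\norm Z_{\tr}$. Summing over the groups proves the claim.
\end{proof}

We say that $T:X\to\{0,1\}$ has \emph{cost} at most $B$ if $\norm{Tv}_*\le B\norm v_*$ for all $v$. We use three examples.
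\begin{itemize}
\item A \emph{term} $\prod_i\one[x_i\in A_i]$, with $A_i\subseteq[q]$, has cost at most $1$ whatever its length. It only sets rows and columns of $v^{[i]}$ to zero.
\item A \emph{halfspace} $\one[\sum_iw_i(x_i)\ge w_0]$, with arbitrary real weights, has cost at most $1+n\log q$ by Lemma~\ref{lem:triangle}.
\item A deterministic automaton with $W$ states that reads $x_1,\dots,x_n$ has cost at most $W$. For each $i$, the matrix $T^{[i]}$ is a sum of $W$ indicators of rectangles, one for each state.
\end{itemize}

The next lemma is the only place where we use the Markov structure of the reference models.

\begin{lemma}\label{lem:paths}
Let $M\in\cM(r,k)$, let $\kappa:(0,\infty)\to[0,1]$ be non-decreasing, and define
\[
w(x)=\sum_z\sqrt{P(x,z)}\;\kappa\big(P(x,z)\big).
\]
Then $\norm w_*\le\Lambda$, where $\Lambda=k\sqrt r\,(1+n\log(qr))$.
\end{lemma}
\begin{proof}
On the finitely many positive values of $P$, the function $\kappa$ is a non-negative combination of step functions with total weight at most $1$. We may therefore assume that $\kappa(y)=\one[y\ge\tau]$ for some $\tau>0$.

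Fix $i$, and fix a state $\sigma$ with $\pi_\sigma:=\Pr[z_i=\sigma]>0$. Let $\mathcal A$ be the set of pairs $a=(x_{\le i},z_{\le i})$ that end in $\sigma$ and have positive probability $p(a)$. Let $\mathcal B$ be the set of pairs $b=(x_{>i},z_{>i})$ that have positive probability $p'(b)$ given $z_i=\sigma$. For $i=n$, the set $\mathcal B$ consists of the empty pair.

The $\mathcal A\times\mathcal B$ matrix with entries $\sqrt{p(a)p'(b)}$ has rank one and trace norm $\sqrt{\pi_\sigma}$. Let $Z_\sigma$ keep the entries with $p(a)\ge\tau/p'(b)$. Since $|\mathcal A|\le(qr)^n$, Lemma~\ref{lem:triangle} gives
\[
\norm{Z_\sigma}_{\tr}\le(1+n\log(qr))\sqrt{\pi_\sigma}.
\]

Let $L_\sigma$ be the $0/1$ matrix that maps $a$ to $x_{\le i}$, and let $L'_\sigma$ be the one that maps $b$ to $x_{>i}$. Then $w^{[i]}=\sum_\sigma L_\sigma Z_\sigma(L'_\sigma)^{\top}$. Every column of $L_\sigma$ contains a single $1$. Every row contains at most $k$ of them, because $k+1$ elements of $\mathcal A$ with the same $x_{\le i}$, followed by one fixed element of $\mathcal B$, would give $k+1$ paths of one string. Thus $L_\sigma$ has operator norm at most $\sqrt k$, and the same argument applies to $L'_\sigma$. The lemma follows from $\sum_\sigma\sqrt{\pi_\sigma}\le\sqrt r$.
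\end{proof}

\section{Quantum computation of a calibrated vector}\label{sec:calib}

Amplitudes range over exponentially many orders of magnitude, so we round them multiplicatively. Fix $\beta\in(0,1)$ and consider the grid
\[
\tau_\ell=\beta q^{-n}(1+\beta)^\ell,\qquad 0\le\ell<J,
\]
where $J$ is the least integer with $\tau_{J-1}\ge2$. Then $J=O(\beta^{-1}(n\log q+\log(2/\beta)))$. For $\phi\ge0$ with $\norm\phi\le2$, let $\bar\phi(x)$ be the least grid point that is at least $\phi(x)$. We have $\bar\phi>0$ and $\phi\le\bar\phi\le(1+\beta)\phi+\tau_0$. Hence
\begin{equation}\label{eq:round}
\norm{\bar\phi-\phi}\le3\beta,\qquad\norm{\bar\phi}\le5.
\end{equation}
The \emph{level sets} of $\phi$ are the $J$ sets $\{x:\bar\phi(x)=\tau_\ell\}$.

We say that $\phi$ is \emph{$(\beta,\gamma)$-calibrated} for $\psi$ if $\phi\ge0$, $\norm\phi\le2$, and
\begin{align}
|\ip v{\one_C(\psi-\phi)}|&\le\gamma\norm v_*\quad\text{for every $v$ and every level set $C$ of $\phi$},\label{eq:cal1}\\
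\ip\phi{\phi-\psi}&\le\gamma.\label{eq:cal2}
\end{align}

\begin{theorem}[Calibrated tomography]\label{thm:calib}
Given a source for $\psi\ge0$, a quantum algorithm computes, with probability at least $1-\delta$, an explicit vector $\phi$ that is $(\beta,\gamma)$-calibrated for $\psi$. Its running time is polynomial in $n$, $q$, $1/\beta$, $1/\gamma$, and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
Let $\eta=\gamma/6$. Start from $\phi=0$ and repeat the following round.
\begin{enumerate}
\item Run Lemma~\ref{lem:sweep} on each level set $C$ of the current $\phi$. If some run returns a vector $e$, replace $\phi$ by $\max(\phi+\eta\one_Ce,0)$ and begin a new round.
\item Otherwise estimate $\ip\phi{\phi-\psi}$ within $\gamma/3$ by Lemma~\ref{lem:measure}. If the estimate is at least $2\gamma/3$, replace $\phi$ by $(1-\eta/2)\phi$ and begin a new round.
\item Otherwise output $\phi$.
\end{enumerate}
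Suppose that all estimates are accurate. The output then satisfies~\eqref{eq:cal1} and~\eqref{eq:cal2}.

We show by induction that $\norm{\psi-\phi}\le1$, and hence $\norm\phi\le2$. Each update has the form $\phi'=\max(\phi+\eta u,0)$ with $\norm u\le1$ and $\ip u{\psi-\phi}\ge\eta$. In step 1 we have $u=\one_Ce$, and in step 2 we have $u=-\phi/2$. As $\psi\ge0$, taking the maximum with $0$ cannot increase the distance to $\psi$. Therefore
\begin{equation}\label{eq:progress}
\norm{\psi-\phi'}^2\le\norm{\psi-\phi}^2-2\eta\ip u{\psi-\phi}+\eta^2\le\norm{\psi-\phi}^2-\eta^2.
\end{equation}
This completes the induction and shows that there are at most $1/\eta^2$ updates.

It remains to check that $\phi$ stays explicit, with a description of polynomial length. If step 1 has returned $e_1,\dots,e_t$, then $0\le\phi\le\eta\sum_j|e_j|$. By Cauchy--Schwarz and $t\le1/\eta^2$,
\begin{equation}\label{eq:envelope}
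\phi^2\le\eta^2t\sum_je_j^2\le\sum_je_j^2.
\end{equation}
To compute $\phi(x)$, replay the updates at the single point $x$. Whether $x$ belongs to the level set used in an update is determined by the value computed so far. Each update thus adds only one MPS evaluation and a few arithmetic operations to the circuit.
\end{proof}

Calibration lets us replace $\psi$ by $\phi$ in tests that depend both on an unknown model and on $\phi$ itself. Throughout the next two sections we write
\[
\Gamma=\gamma J\Lambda.
\]
Neither $J$ nor $\Lambda$ depends on $\gamma$. Once $\beta$ is fixed, we can therefore make $\Gamma$ smaller than any given inverse polynomial.

\begin{lemma}\label{lem:transfer}
Let $\phi$ be $(\beta,\gamma)$-calibrated for $\psi$. Let $M\in\cM(r,k)$, let $\kappa:(0,\infty)\to[0,1]$ be non-decreasing, and define
\[
w(x)=\sum_z\sqrt{P(x,z)}\;\kappa\bigg(\frac{\sqrt{P(x,z)}}{\bar\phi(x)}\bigg).
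\]
If $T$ has cost at most $B$, then $|\ip{Tw}{\psi-\phi}|\le B\Gamma$. In particular, $|\ip w{\psi-\phi}|\le\Gamma$.
\end{lemma}
\begin{proof}
Define $w_\ell$ on all of $X$ by the same formula, with the constant $\tau_\ell$ in place of $\bar\phi(x)$. By Lemma~\ref{lem:paths}, $\norm{Tw_\ell}_*\le B\Lambda$. On the level set $C_\ell=\{\bar\phi=\tau_\ell\}$ we have $w=w_\ell$, so
\[
\ip{Tw}{\psi-\phi}=\sum_{\ell<J}\ip{Tw_\ell}{\one_{C_\ell}(\psi-\phi)}.
\]
By~\eqref{eq:cal1}, each summand has modulus at most $\gamma B\Lambda$.
\end{proof}

\section{Learning DNFs}\label{sec:dnf}

The learner computes one calibrated vector for the negative examples and one for the positive examples, and compares them. Calibration prevents either vector from being very small on the examples that it represents. It also forces the negative vector to be very small wherever a term is satisfied. The positive vector supplies the scale on which to tell the two cases apart.

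\begin{theorem}\label{thm:dnf}
Let $s,B,r,k,K$ be positive integers and let $\epsilon,\delta\in(0,1)$. Let $D$ be any distribution on $[q]^n$, and let $f=T_1\vee\dots\vee T_s$, where each $T_j$ has cost at most $B$. Given these parameters and quantum examples of $f$ under $D$, a quantum algorithm outputs a classical circuit $h$ such that, with probability at least $1-\delta$,
\[
\Pr_{x\sim D}\big[h(x)\ne f(x)\ \text{ and }\ D(x)\le KM(x)\big]\le\epsilon\qquad\text{for all }M\in\cM(r,k).
\]
The running time is polynomial in $n$, $q$, $s$, $B$, $r$, $k$, $K$, $1/\epsilon$, and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
Set
\[
\alpha=\frac{\epsilon}{10Kk^2},\qquad\beta=\frac{\epsilon\alpha^3}{15Kk},\qquad\text{and choose $\gamma$ so that}\quad\Gamma\le\frac{\epsilon\alpha^3}{10KksB}.
\]
Use Theorem~\ref{thm:calib} to compute $(\beta,\gamma)$-calibrated vectors $\phi_0$ for $\psi_0$ and $\phi_1$ for $\psi_1$. Output
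\[
h(x)=\one\big[\bar\phi_0(x)\le\alpha^2\bar\phi_1(x)\big].
\]
The rest of the proof uses only calibration, so it applies to all $M$ at once.

Fix $M\in\cM(r,k)$ and put $g(x)=\sum_z\sqrt{P(x,z)}$. Then $M\le g^2\le kM$, and in particular $\norm g\le\sqrt k$. On the set $G=\{D\le KM\}$ we have $D\le Kg^2$. Consider the four sets
\begin{align*}
A_0&=\{f=0,\ \bar\phi_0\le\alpha g\},& A_1&=\{f=1,\ \bar\phi_1\le\alpha g\},\\
A_2&=\{\bar\phi_1\ge g/\alpha\},& A_3&=\{f=1,\ \bar\phi_0\ge\alpha^3g\}.
\end{align*}
At a negative point outside $A_0\cup A_2$ we have $\bar\phi_0>\alpha g>\alpha^2\bar\phi_1$. At a positive point outside $A_1\cup A_3$ we have $\bar\phi_0<\alpha^3g<\alpha^2\bar\phi_1$. In both cases $h$ is correct. It suffices to bound the mass of each of the four sets inside $G$.

We begin with $A_b$ for $b\in\{0,1\}$. Let $w$ be the vector of Lemma~\ref{lem:transfer} for $\phi_b$ and $\kappa(y)=\one[y\ge1/(\alpha k)]$. Every path counted in $w(x)$ satisfies $\bar\phi_b(x)\le\alpha k\sqrt{P(x,z)}$. Hence $w\phi_b\le\alpha kM$, and the lemma gives
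\[
\ip w{\psi_b}\le\alpha k+\Gamma.
\]
If $x\in A_b$, its most likely path satisfies $\sqrt{P(x,z)}\ge g(x)/k\ge\bar\phi_b(x)/(\alpha k)$. This path is counted, so $w(x)\ge g(x)/k$. On $G\cap A_b$ it follows that $D=\psi_b^2\le\sqrt K\,g\psi_b\le\sqrt K\,k\,w\psi_b$. Since $w\psi_b\ge0$ everywhere,
\begin{equation}\label{eq:A01}
D(G\cap A_b)\le\sqrt K\,k\,(\alpha k+\Gamma)\le\epsilon/5.
\end{equation}

On $A_2$ we have $g\le\alpha\bar\phi_1$. By~\eqref{eq:round},
\begin{equation}\label{eq:A2}
D(G\cap A_2)\le K\alpha^2\norm{\bar\phi_1}^2\le25K\alpha^2\le\epsilon/4.
\end{equation}

For $A_3$, apply Lemma~\ref{lem:transfer} to $\phi_0$ with $\kappa=1$, so that $w=g$. No negative point satisfies $T_j$. Thus $\ip{T_jg}{\psi_0}=0$, and so $\ip{T_jg}{\phi_0}\le B\Gamma$. Since $f\le\sum_jT_j$ and $g\phi_0\ge0$, we get $\ip{fg}{\phi_0}\le sB\Gamma$. On $A_3$ we have $g^2\le\alpha^{-3}fg\bar\phi_0$. Using~\eqref{eq:round} again,
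\begin{equation}\label{eq:A3}
D(G\cap A_3)\le K\alpha^{-3}\ip{fg}{\bar\phi_0}\le K\alpha^{-3}\big(sB\Gamma+3\beta\sqrt k\big)\le3\epsilon/10.
\end{equation}
The two instances of~\eqref{eq:A01}, together with~\eqref{eq:A2} and~\eqref{eq:A3}, add up to less than $\epsilon$.
\end{proof}

Inequality~\eqref{eq:main} follows at once. The complement of an intersection of halfspaces is a union of halfspaces, and likewise for automata. The costs computed in Section~\ref{sec:threshold} therefore give the following.

\begin{corollary}
DNFs, and unions or intersections of polynomially many halfspaces or polynomial-size automata, are learnable in polynomial time from quantum examples under every distribution $D\le\mathrm{poly}(n)\cdot M$. Here $M$ may be any unknown mixture of polynomially many product distributions or Markov chains.
\end{corollary}

Pointwise domination can be relaxed in two useful ways. First, suppose that $\sum_xD(x)^2/M(x)\le L$. By Markov's inequality, the last term of~\eqref{eq:main} is at most $\epsilon$ once $K\ge L/\epsilon$. A polynomial bound on the $\chi^2$-divergence is thus enough.

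Second, suppose that $D=\lambda M+(1-\lambda)D'$, where $D'$ is arbitrary. The set $\{D>KM\}$ has $M$-measure at most $1/K$, and $M\le D/\lambda$. The error of $h$ under $M$ is then at most $\epsilon/\lambda+1/K$. So $f$ is learned under $M$ even when $M$ accounts for only an inverse polynomial fraction of the data.

If the reference model is known, the bound on the number of paths can be dropped.

\begin{corollary}\label{cor:given}
Given the parameters of any hidden Markov model $M$ with $r$ states, unions of $s$ terms or halfspaces are learnable from quantum examples under every $D\le KM$. The hypothesis is randomised, and the time is polynomial in $s$, $K$, $1/\epsilon$, $\log(1/\delta)$, and the description of $M$.
\end{corollary}
\begin{proof}
Given $x$, the posterior $P(z\mid x)$ is a Markov chain whose transitions are computable by dynamic programming. We can therefore append $\sum_z\sqrt{P(z\mid x)}\ket z$ to each example coherently. This gives quantum examples over the alphabet $[q]\times[r]$, under the distribution $D(x)P(z\mid x)\le KP(x,z)$. Over this alphabet $P\in\cM(r,1)$, and $f$ is still a union of terms or halfspaces. Apply Theorem~\ref{thm:dnf}. To predict at $x$, draw $z$ from the posterior and return $h(x,z)$.
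\end{proof}

\section{Agnostic learning of distributions}\label{sec:density}

A calibrated vector for $\sqrt D$, once squared and normalised, fits $D$ as well as any reference model. The proof is a truncated form of the variational formula for the affinity~\cite{Alb83}.

\begin{theorem}\label{thm:density}
Let $D$ be any distribution on $[q]^n$. Given $r$, $k$, $\epsilon$, $\delta$, and quantum samples of $D$, a quantum algorithm outputs a distribution $Q$ such that, with probability at least $1-\delta$,
\[
H^2(D,Q)\le H^2(D,M)+\epsilon\qquad\text{for all }M\in\cM(r,k).
\]
The running time is polynomial in $n$, $q$, $r$, $k$, $1/\epsilon$, and $\log(1/\delta)$. A classical computer can sample from $Q$ in expected polynomial time, and evaluate it to any inverse polynomial relative error.
\end{theorem}
\begin{proof}
Let $\beta=\epsilon^2/16$, and choose $\gamma\le\beta$ so that $\Gamma\le\epsilon/2$. Compute a $(\beta,\gamma)$-calibrated vector $\phi$ for $\psi=\sqrt D$. Let $Q=\phi^2/\norm\phi^2$, or let $Q$ be uniform if $\phi=0$. Put $m=\ip\psi{\bar\phi}$, which is positive.

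We first bound $F(D,Q)$ from below. We have $\ip\psi\phi=F(D,Q)\norm\phi$. Expanding $(F(D,Q)-\norm\phi)^2\ge0$, and then using~\eqref{eq:cal2} and~\eqref{eq:round}, gives
\begin{equation}\label{eq:FQ}
F(D,Q)^2\ge2\ip\psi\phi-\norm\phi^2\ge\ip\psi\phi-\gamma\ge m-\gamma-3\beta\ge m-\epsilon^2/4.
\end{equation}

Now fix $M\in\cM(r,k)$ and let $\lambda=1/\sqrt m$. For $\kappa(y)=\min(y/(2\lambda),1)$, the vector of Lemma~\ref{lem:transfer} is
\[
w(x)=\sum_z\min\bigg(\frac{P(x,z)}{2\lambda\bar\phi(x)},\ \sqrt{P(x,z)}\bigg).
\]
Call a path of $x$ \emph{light} if the minimum is attained by its first argument, and let $a(x)$ be the total probability of the light paths. By subadditivity of the square root, $\sqrt{M(x)}$ is at most $\sqrt{a(x)}$ plus the sum of $\sqrt{P(x,z)}$ over the other paths. By the inequality of arithmetic and geometric means, $\sqrt a\le\lambda\bar\phi/2+a/(2\lambda\bar\phi)$. Hence
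\[
\sqrt M\le\lambda\bar\phi/2+w.
\]
We also have $w\phi\le M/(2\lambda)$, so Lemma~\ref{lem:transfer} gives $\ip w\psi\le1/(2\lambda)+\Gamma$. Since $\psi\ge0$,
\[
F(D,M)\le\frac{\lambda m}2+\frac1{2\lambda}+\Gamma=\sqrt m+\Gamma.
\]
By~\eqref{eq:FQ}, $\sqrt m\le F(D,Q)+\epsilon/2$. Thus $F(D,M)\le F(D,Q)+\epsilon$, as required.

It remains to sample and evaluate $Q$ when $\phi\ne0$. In this case at least one update was made, and~\eqref{eq:progress} gives $\norm\phi\ge1-\sqrt{1-\eta^2}\ge\eta^2/2$. Draw $x$ from $\frac1t\sum_je_j^2$ and accept it with probability $\phi(x)^2/\sum_je_j(x)^2$, which is at most $1$ by~\eqref{eq:envelope}. Accepted points have distribution $Q$, and the acceptance probability is $\norm\phi^2/t\ge\eta^6/4$. Estimating this probability gives the normalising constant of $Q$.
\end{proof}

If $D\in\cM(r,k)$, then $Q$ is within $\sqrt{2\epsilon}$ of $D$ in total variation distance. For instance, arbitrary mixtures of $k$ Markov chains or probabilistic deterministic automata can be learned from quantum samples in time polynomial in all parameters, including $k$.

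\section{Necessity of the density bound}\label{sec:lower}

A density ratio of $K$ leaves room to attach $\log K$ random-looking bits to each point. We show that these bits destroy the useful coherence of $o(\sqrt K)$ examples.

\begin{theorem}\label{thm:lower}
Let $\mu$ be a distribution on $\{0,1\}^n$, let $K=2^b$, and let $U$ be uniform on $\{0,1\}^{2b}$. Suppose that an algorithm uses $m\ge1$ quantum examples and learns $s$-term DNFs, with error $\epsilon$ and confidence $1-\delta$, under every $D\le K\cdot(\mu\times U)$. Then a quantum algorithm, given $m$ classical examples of an $s$-term DNF $f$ under $\mu$, predicts $f$ at a fresh point with probability of error at most $\epsilon+\delta+3m/\sqrt K$. It runs the learner once, evaluates the hypothesis once, and takes $\mathrm{poly}(m,n,b)$ further steps.
\end{theorem}
\begin{proof}
Append $b$ uniform bits to $x\sim\mu$. Call the resulting string $y$ and its distribution $\nu$, so that $\nu\le1/K$. We regard $f$ as a function of $y$. Let $R$ be a uniformly random function from these strings to $\{0,1\}^b$, and let $D_R$ be the distribution of $(y,R(y))$. Then $D_R\le K\cdot(\mu\times U)$ for every $R$. Run on quantum examples from $D_R$, the learner errs on a fresh point $(y^*,R(y^*))$ with probability at most $\epsilon+\delta$.

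After Hadamard gates on the last $b$ attributes of each example, the learner's input is
\[
\sum_{(y_j,c_j)_{j\le m}}\ \bigotimes_{j=1}^m\sqrt{\nu(y_j)/K}\;(-1)^{c_j\cdot R(y_j)}\ket{y_j,c_j,f(y_j)}.
\]
Fix $y^*$ and $R(y^*)$. Call a tuple \emph{good} if $y_1,\dots,y_m,y^*$ are distinct and no $c_j$ is zero. The squared amplitudes describe independent draws of $y_j\sim\nu$ and uniform $c_j$. The weight $p$ of the other tuples therefore does not depend on $R$, and
\[
p\le\Big(\tbinom m2+2m\Big)\Big/K\le2m^2/K.
\]
Projecting onto the good tuples and normalising changes the state by $\sqrt p$ in trace distance.

Now average over the remaining values of $R$. A good tuple defines a function that sends $y_j$ to $c_j$ and every other string to zero. Two good tuples define the same function exactly when they are reorderings of each other, and in that case their amplitudes are equal. Otherwise their functions differ at some $y\ne y^*$, and the product of their signs has mean zero. The averaged state is thus obtained by drawing a good tuple and forming the uniform superposition of its $m!$ orderings.

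The simulator extends its $m$ classical examples with uniform bits to obtain triples $(y_j,c_j,f(y_j))$. If the $y_j$ are distinct, it prepares the superposition of all orderings: it applies a uniform superposition of permutations to the list, and then erases the permutation, which can be read off from the reordered list. If they are not distinct, it prepares any state. Its tuple is good with probability $1-p$. Its output is therefore within $p+\sqrt p\le3m/\sqrt K$ of the true averaged input, for every value of $(y^*,R(y^*))$.

The simulator undoes the Hadamard gates, runs the learner, and evaluates the hypothesis on the fresh point extended by $2b$ uniform bits. This extension has the same distribution as $(y^*,R(y^*))$, and the bound follows.
\end{proof}

Suppose that one polynomial-time learner worked for all distributions within some superpolynomial factor of a product. Choosing $b=O(\log n)$ large enough in Theorem~\ref{thm:lower} would give a polynomial-time quantum predictor for DNFs, from classical examples, under every product distribution. Daniely and Vardi showed that learning DNFs under product distributions from classical examples breaks local pseudorandom generators of polynomial stretch~\cite{DV21}. If their assumption holds against quantum algorithms, Theorem~\ref{thm:dnf} cannot be extended in polynomial time to any superpolynomial $K$.

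\section{Error analysis}\label{sec:error}

So far we have treated arithmetic and gates as exact. The level sets depend discontinuously on $\phi$, so we check that $\phi$ can be computed without any rounding. Take $\alpha$, $\beta$, and $\gamma$ rational, decreasing $\epsilon$ slightly if necessary.

In Lemma~\ref{lem:sweep}, estimate the restriction of $\rho_i$ by a symmetric rational matrix $\tilde\rho$, within $\theta^2/8$ in operator norm. Next, find an exactly orthogonal rational matrix $O$ such that $O^{\top}\tilde\rho\,O$ is within $\theta^2/8$ of its diagonal part. Jacobi's method does this with polynomially many plane rotations. Each rotation can be taken to have cosine $(1-t^2)/(1+t^2)$ and sine $2t/(1+t^2)$, for a rational $t$ of polynomial length. Let $V_i$ be spanned by the columns of $O$ whose diagonal entry is at least $\theta^2/2$, and let $W_i$ be spanned by the others. The two errors add up to $\theta^2/4$, so~\eqref{eq:split} holds as stated.

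All the MPSs are now exactly normalised and have rational entries. Their bit length is bounded by a polynomial that does not depend on the round. The value $\phi(x)$ is obtained from their values at $x$ by polynomially many additions, comparisons, and multiplications by fixed rationals. It can therefore be computed exactly in polynomial time.

The algorithms make polynomially many estimates, each from fresh copies of the input state. By Hoeffding's inequality and a union bound, all of them are accurate except with probability $\delta/2$, at a logarithmic cost in repetitions. We halt if a bound on a dimension or on the number of updates is exceeded, so the running time is bounded even when an estimate fails.

Finally, errors in operator norm add up over a product of unitaries (see, e.g.,~\cite[Section~6]{KRS18}). If the algorithm uses $N$ rotations in total, implementing each within $\delta/(4N)$ changes its output distribution by at most $\delta/2$. This costs a factor polynomial in $\log(N/\delta)$.

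\end{document}
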